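# A short proof of weak and strong convergence of inertial-type algorithms for the split general system of generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jolaoso, Nandal and Chugh proposed two inertial algorithms for a split system of generalized equilibrium problems coupled with the fixed point problem of a demicontractive mapping $T$. We derive the convergence of both from one inequality for the displacements made while evaluating their iteration mapping $K$. We work under their hypotheses: monotone bifunctions with the usual regularity, inverse strongly monotone mappings, suitably restricted step sizes, $I-T$ demiclosed at zero, and a common fixed point of $K$ and $T$. The first algorithm converges weakly when the inertial terms are summable. The second converges strongly whenever the inertial parameters are bounded. The same inequality shows that the limit yields a solution of the split system if that system has any solution. Examples show that this proviso, which is tacit in the original work, cannot be omitted.

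*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J20, 90C33.

*Keywords.* Split equilibrium problem, demicontractive mapping, inertial algorithm, shrinking projection method.

## 1. Introduction

The equilibrium problem of Fan [1] and Blum and Oettli [2] places variational inequalities, minimization problems and fixed point problems in one framework. Ceng and Yao [3] studied coupled pairs of such problems, and Moudafi [4] considered problems in two spaces linked by a linear operator. Gupta, Jolaoso, Nandal and Chugh [5] combined these two settings as follows.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. For $i=1,2$, take bifunctions $F_i:C\times C\to\mathbb R$ and $G_i:Q\times Q\to\mathbb R$, mappings $f_i:H_1\to H_1$ and $h_i:H_2\to H_2$, and numbers $r_i,s_i>0$. One seeks $(x,y)\in C\times C$ such that

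$$
\begin{cases}
F_1(x,w)+\langle f_1y,w-x\rangle+\frac1{r_1}\langle x-y,w-x\rangle\ge0 & \text{for all } w\in C,\\
F_2(y,w)+\langle f_2x,w-y\rangle+\frac1{r_2}\langle y-x,w-y\rangle\ge0 & \text{for all } w\in C,
\end{cases}\tag{1}
$$

and such that $(u,v)=(Bx,By)$ belongs to $Q\times Q$ and satisfies

$$
\begin{cases}
G_1(u,w)+\langle h_1v,w-u\rangle+\frac1{s_1}\langle u-v,w-u\rangle\ge0 & \text{for all } w\in Q,\\
G_2(v,w)+\langle h_2u,w-v\rangle+\frac1{s_2}\langle v-u,w-v\rangle\ge0 & \text{for all } w\in Q.
\end{cases}\tag{2}
$$

The set of these pairs $(x,y)$ is denoted by $\Psi$. Split equilibrium, split variational inequality and split feasibility problems are among the special cases listed in [5].

The algorithms of [5] combine Polyak's inertial extrapolation [6], a mapping $K$ associated with (1)–(2), and a Mann step for a demicontractive mapping $T$. Assuming $\Omega=Fix(K)\cap Fix(T)\ne\emptyset$ and the conditions recalled in Section 3, Theorem 3.2 of [5] asserts weak convergence to a point of $\Omega$. Theorem 3.3 of [5] adds the shrinking projections of Takahashi, Takeuchi and Kubota [7] and asserts strong convergence. The proofs estimate the intermediate quantities one at a time.

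The general theory offers a shorter route. One shows that resolvents, forward steps, Landweber transforms and their compositions are averaged; see Combettes [8], Combettes and Yamada [9], and Cegielski, Reich and Zalas [10]. Inertial iterations of compositions are treated by Combettes and Glaudin [11]. Returning from $Fix(K)$ to $\Psi$ then takes three further arguments: one for the fixed points of a composition, one for those of a Landweber transform, and one to show that $B$ also links the second components of the solutions of (1) and (2).

In this paper we replace both the calculus of averaged mappings and these three arguments by the inequality

$$\|Kx-Kx'\|^2+c\,\|\Phi(x)-\Phi(x')\|^2\le\|x-x'\|^2 ,$$

where $c>0$ and $\Phi(x)$ lists the four displacements made in computing $Kx$. The residual $x-Kx$ is a linear function of $\Phi(x)$, which leads to convergence. Moreover, whether $x$ is the first component of a solution depends only on $\Phi(x)$, and the inequality makes $\Phi$ constant on $Fix(K)$. This identifies the limit. Beyond elementary Hilbert space theory, we quote only the fact that the resolvents appearing in the algorithms are well defined.

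The closest precedent is [9, Theorem 3.5 and Corollary 4.1], where the displacement estimates for the factors of a composition are added up, following [8]. The uniqueness of displacement vectors at fixed points of compositions is also known; see Bauschke, Combettes and Reich [12] and Luke, Thao and Tam [13]. What we add is the use of one such vector across both spaces, and its identification with the split system in (7) below. The limiting arguments are classical, and we credit them where they occur.

One clause in the theorems of [5] needs a qualification. They conclude that the limit $p$ gives a pair $(p,q)\in\Psi$, although their printed hypotheses allow $\Psi=\emptyset$ (Section 4). The proof of [5, Lemma 3.1] tacitly chooses an element of $\Psi$. We prove convergence under the printed hypotheses alone, and we prove the remaining clause whenever $\Psi\ne\emptyset$, which is plainly necessary.

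## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Weak convergence is written $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak limits of subsequences of $\{x_n\}$. The metric projection onto $C$ satisfies

$$\|z-P_Cx\|^2\le\|z-x\|^2-\|P_Cx-x\|^2\qquad(x\in H,\ z\in C).\tag{3}$$

For mappings $f,T:H\to H$, we use the following terms.

1. $f$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), with $\beta>0$, if $\langle fx-fx',x-x'\rangle\ge\beta\|fx-fx'\|^2$ for all $x,x'$.
2. $T$ is *$\eta$-demicontractive*, with $0\le\eta<1$, if $Fix(T)\neq\emptyset$ and $\|Tx-z\|^2\le\|x-z\|^2+\eta\|x-Tx\|^2$ for all $x\in H$ and $z\in Fix(T)$.
3. $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $Tp=p$.

Bifunctions $F:C\times C\to\mathbb R$ are assumed to satisfy, for all $u,v,w\in C$:

(i) $F(u,u)=0$;

(ii) $F(u,v)+F(v,u)\le0$;

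(iii) $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$;

(iv) $F(u,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for every $r>0$ and $u\in H$ there is exactly one $w\in C$ such that $F(w,v)+\frac1r\langle v-w,w-u\rangle\ge0$ for all $v\in C$; see [2, 14]. This point is the resolvent $\mathrm T_r^Fu$. Thus, for $S=\mathrm T_r^F(I-rf)$, the equation $w=Sx$ means that $w\in C$ and

$$F(w,v)+\langle fx,v-w\rangle+\tfrac1r\langle w-x,v-w\rangle\ge0\quad\text{for all }v\in C.\tag{4}$$

The next estimate is known, being a consequence of [9, Proposition 2.4]. We prove it directly.

**Lemma 2.1.** *Let $F$ satisfy (i)–(iv), let $f$ be $\beta$-ism, and let $0<r<2\beta$. Then $S=\mathrm T_r^F(I-rf)$ satisfies, for all $x,x'\in H$,*

$$\|Sx-Sx'\|^2+\Big(1-\frac r{2\beta}\Big)\|(x-Sx)-(x'-Sx')\|^2\le\|x-x'\|^2 .$$

*Proof.* Put $d=Sx-Sx'$, $e=x-x'-d$ and $g=fx-fx'$. Add (4) for $x$ with $v=Sx'$ to (4) for $x'$ with $v=Sx$. By (ii), this gives $\langle d,e-rg\rangle\ge0$. Hence

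$$\langle d,e\rangle\ge r\langle x-x',g\rangle-r\langle e,g\rangle\ge r\beta\|g\|^2-r\|e\|\|g\|\ge-\frac r{4\beta}\|e\|^2 .$$

Substitute this in $\|x-x'\|^2=\|d\|^2+2\langle d,e\rangle+\|e\|^2$. □

## 3. Main Results

The following assumptions are in force throughout this section.

- The bifunctions $F_i,G_i$ satisfy (i)–(iv). The mapping $f_i$ is $\beta_i$-ism and $h_i$ is $\rho_i$-ism, with $0<r_i<2\beta_i$ and $0<s_i<2\rho_i$.
- $\gamma>0$ and $\gamma L\le1$, where $L=\|B\|^2$ is the spectral radius of $B^*B$. (In [5], $\gamma L<1$.)
- $T:H_1\to H_1$ is $\eta$-demicontractive, $I-T$ is demiclosed at zero, and $\alpha_n\in(\delta,1-\eta-\delta)$ for some $\delta>0$.

Write $S_i=\mathrm T_{r_i}^{F_i}(I-r_if_i)$ and $R_i=\mathrm T_{s_i}^{G_i}(I-s_ih_i)$. As in [5], set

$$K_C=S_1S_2,\qquad K_Q=R_1R_2,\qquad Kx=K_C\big(x-\gamma B^*(I-K_Q)Bx\big),$$

and $\Omega=Fix(K)\cap Fix(T)$. Comparing (4) with (1) and (2), we see that

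$$(x,y)\in\Psi\iff S_2x=y,\quad S_1y=x,\quad R_2Bx=By,\quad R_1By=Bx.\tag{5}$$

The evaluation of $Kx$ passes through the points

$$
\begin{aligned}
b_0&=Bx, & b_1&=R_2b_0, & b_2&=R_1b_1,\\
a_0&=x-\gamma B^*(b_0-b_2), & a_1&=S_2a_0, & a_2&=S_1a_1=Kx .
\end{aligned}
$$

We collect the displacements in the vector

$$\Phi(x)=(a_0-a_1,\ a_1-a_2,\ b_0-b_1,\ b_1-b_2)$$

of the Hilbert space $H_1\times H_1\times H_2\times H_2$. With the bounded linear operator $\Lambda(\xi_1,\xi_2,\xi_3,\xi_4)=\xi_1+\xi_2+\gamma B^*(\xi_3+\xi_4)$, we have

$$x-Kx=\Lambda\Phi(x).\tag{6}$$

Furthermore, for $x,d\in H_1$,

$$(x,x-d)\in\Psi\iff\Phi(x)=(d,-d,Bd,-Bd).\tag{7}$$

Indeed, in view of (5), either side forces $b_2=b_0$ and hence $a_0=x$. Given this, both sides say that $a_1=x-d$, $a_2=x$ and $b_1=B(x-d)$.

**Lemma 3.1.** *There is $c>0$ such that, for all $x,x'\in H_1$,*

$$\|Kx-Kx'\|^2+c\,\|\Phi(x)-\Phi(x')\|^2\le\|x-x'\|^2.\tag{8}$$

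*Consequently, if $\Psi\ne\emptyset$ and $p\in Fix(K)$, then $q=S_2p$ satisfies $(p,q)\in\Psi$ and $Bq=R_2Bp$.*

*Proof.* Let $\Delta$ denote the value of a quantity at $x$ minus its value at $x'$. Let $\kappa>0$ be the least of the four numbers $1-r_i/(2\beta_i)$ and $1-s_i/(2\rho_i)$. Applying Lemma 2.1 twice in each space gives

$$
\begin{aligned}
\|\Delta a_2\|^2+\kappa\big(\|\Delta(a_0-a_1)\|^2+\|\Delta(a_1-a_2)\|^2\big)&\le\|\Delta a_0\|^2,\\
\|\Delta b_2\|^2+\kappa\big(\|\Delta(b_0-b_1)\|^2+\|\Delta(b_1-b_2)\|^2\big)&\le\|\Delta b_0\|^2 .
\end{aligned}
$$

Put $w=\Delta b_0-\Delta b_2$. Since $\gamma^2\|B^*w\|^2\le\gamma\|w\|^2$, we also have

$$\|\Delta a_0\|^2\le\|\Delta x\|^2-2\gamma\langle\Delta b_0,w\rangle+\gamma\|w\|^2=\|\Delta x\|^2+\gamma\|\Delta b_2\|^2-\gamma\|\Delta b_0\|^2 .$$

Adding these three inequalities with weights $1,\gamma,1$ gives (8) with $c=\kappa\min\{1,\gamma\}$.

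Now let $(x,x-d)\in\Psi$ and $p\in Fix(K)$. By (7) and (6), $Kx=x$, so (8) gives $\Phi(p)=\Phi(x)$. Hence $(p,p-d)\in\Psi$ by (7), and (5) yields $p-d=S_2p$ and $B(p-d)=R_2Bp$. □

The next lemma serves both algorithms. It uses the standard estimate for a demicontractive Mann step [15] and the usual proof of the demiclosedness principle [16].

**Lemma 3.2.** *Let $z\in\Omega$ and let $\{y_n\}$ be any sequence in $H_1$. Put $u_n=Ky_n$ and $t_n=(1-\alpha_n)u_n+\alpha_nTu_n$. Then $\|t_n-z\|\le\|y_n-z\|$. If both sides of this inequality tend to the same finite limit, then $\omega_w(y_n)\subset\Omega$.*

*Proof.* By demicontractivity and then (8),

$$
\begin{aligned}
\|t_n-z\|^2&=(1-\alpha_n)\|u_n-z\|^2+\alpha_n\|Tu_n-z\|^2-\alpha_n(1-\alpha_n)\|u_n-Tu_n\|^2\\
&\le\|u_n-z\|^2-\alpha_n(1-\eta-\alpha_n)\|u_n-Tu_n\|^2\\
&\le\|y_n-z\|^2-c\,\|\Phi(y_n)-\Phi(z)\|^2-\delta^2\|u_n-Tu_n\|^2 .
\end{aligned}
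$$

This proves the first claim. If the two limits agree, then $u_n-Tu_n\to0$ and $\Phi(y_n)\to\Phi(z)$. By (6), $y_n-u_n\to z-Kz=0$.

Suppose that $y_n\rightharpoonup p$ along a subsequence. Then $u_n\rightharpoonup p$ along it, so $Tp=p$. Also $\|u_n-Kp\|\le\|y_n-p\|$ by (8). Squaring and expanding, we obtain along the same subsequence

$$\|p-Kp\|^2\le\|y_n-p\|^2-\|u_n-p\|^2-2\langle u_n-p,p-Kp\rangle\to0 .$$

Thus $p\in\Omega$. □

We now prove the main theorem, which corresponds to [5, Theorem 3.2]. The proof ends with Opial's argument [17].

**Theorem 3.3.** *Under the assumptions of this section, let $\Omega\ne\emptyset$, $x_0,x_1\in C$ and $\theta_n\ge0$. For $n\ge1$, define*

$$
\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n=K_C\big(y_n-\gamma B^*(I-K_Q)By_n\big),\\
x_{n+1}=(1-\alpha_n)u_n+\alpha_nTu_n .
\end{cases}
$$

*If $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$, then $\{x_n\}$ converges weakly to some $p\in\Omega$. If also $\Psi\ne\emptyset$, then $q=\mathrm T_{r_2}^{F_2}(I-r_2f_2)p$ satisfies $(p,q)\in\Psi$ and $Bq=\mathrm T_{s_2}^{G_2}(I-s_2h_2)Bp$.*

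*Proof.* Put $\varepsilon_n=\|y_n-x_n\|$, so that $\sum_n\varepsilon_n<\infty$. For $z\in\Omega$, Lemma 3.2 gives

$$\|x_{n+1}-z\|\le\|y_n-z\|\le\|x_n-z\|+\varepsilon_n .$$

Hence $\|x_n-z\|+\sum_{k\ge n}\varepsilon_k$ is nonincreasing. It follows that $\|x_n-z\|$ converges, and $\|y_n-z\|$ has the same limit. Therefore $\{x_n\}$ is bounded and, by Lemma 3.2, $\emptyset\ne\omega_w(x_n)=\omega_w(y_n)\subset\Omega$.

If $p,p'\in\omega_w(x_n)$, then the sequence

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Its limit equals both $2\langle p,p-p'\rangle$ and $2\langle p',p-p'\rangle$, so $p=p'$. Thus $x_n\rightharpoonup p\in\Omega$. The last assertion is part of Lemma 3.1. □

The next result corresponds to [5, Theorem 3.3], without its summability hypothesis. We use the Cauchy sequence argument of Bauschke, Chen and Wang [18].

**Theorem 3.4.** *Under the assumptions of this section, let $\Omega\ne\emptyset$, $x_0,x_1\in C_1=C$, and let $\{\theta_n\}\subset[0,\infty)$ be bounded. For $n\ge1$, define $y_n$ and $u_n$ as in Theorem 3.3, and set*

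$$
\begin{cases}
t_n=(1-\alpha_n)u_n+\alpha_nTu_n,\\
C_{n+1}=\big\{z\in C_n:\ \|t_n-z\|^2\le\|x_n-z\|^2+\theta_n^2\|x_n-x_{n-1}\|^2-2\theta_n\langle x_n-z,x_{n-1}-x_n\rangle\big\},\\
x_{n+1}=P_{C_{n+1}}x_1 .
\end{cases}
$$

*Then $\{x_n\}$ is well defined and converges strongly to the point $p$ of $\Omega$ nearest to $x_1$. If also $\Psi\ne\emptyset$, then $q=\mathrm T_{r_2}^{F_2}(I-r_2f_2)p$ satisfies $(p,q)\in\Psi$ and $Bq=\mathrm T_{s_2}^{G_2}(I-s_2h_2)Bp$.*

*Proof.* The condition defining $C_{n+1}$ is $\|t_n-z\|^2\le\|y_n-z\|^2$, which is an affine inequality in $z$. Since $\Omega\subset K(H_1)\subset C$, induction and Lemma 3.2 show that every $C_n$ is closed, convex and contains $\Omega$. So $x_n=P_{C_n}x_1$ is defined for all $n\ge1$, and (3) gives

$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2\qquad(z\in C_n).\tag{9}$$

Taking $z\in\Omega$ shows that $\|x_n-x_1\|$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, and then that $\{x_n\}$ is a Cauchy sequence. Let $p$ be its limit.

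As $\{\theta_n\}$ is bounded, $y_n\to p$. As $\|t_n-x_{n+1}\|\le\|y_n-x_{n+1}\|$, also $t_n\to p$. Lemma 3.2 now gives $p\in\Omega$. Letting $n\to\infty$ in (9) with $z\in\Omega$ shows that $p$ is the unique point of $\Omega$ nearest to $x_1$. The last assertion is part of Lemma 3.1. □

## 4. Examples

Both examples satisfy all the printed hypotheses of [5, Theorems 3.2 and 3.3], yet have $\Psi=\emptyset$. In each, take $H_1=H_2=\mathbb R$, $B=T=I$, $F_i=G_i=0$, $f_i=0$ and $r_i=s_i=1$. Let $\gamma=\alpha_n=\frac12$, $\delta=\frac14$ and $\eta=\theta_n=0$. Note that every constant mapping is $1$-ism.

**Example 4.1.** Let $C=\{0\}$, $Q=\{1\}$ and $h_1=h_2=0$. Then $K\equiv0$ and $\Omega=\{0\}$, whereas $\Psi=\emptyset$ because $B(C)\cap Q=\emptyset$. Here $K_QBz\ne Bz$ for $z\in\Omega$. The convergence proofs in [5] use the equality $K_QBz=Bz$, while those in Section 3 do not.

**Example 4.2.** Let $C=Q=\mathbb R$, $h_1\equiv1$ and $h_2\equiv-1$. Then $S_1=S_2=I$, $R_1v=v-1$ and $R_2u=u+1$. Hence $K_C=K_Q=K=I$ and $\Omega=\mathbb R$. However, (5) requires both $y=x$ and $y=x+1$, so $\Psi=\emptyset$. Thus even the two equations $K_Cp=p$ and $K_QBp=Bp$ do not by themselves imply $BS_2p=R_2Bp$. When $\Psi\ne\emptyset$, that identity is supplied by Lemma 3.1.

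## 5. Conclusion

Under the assumptions of Section 3 and $\Omega\ne\emptyset$, inequality (8) gives the convergence of both algorithms of [5]. The first converges weakly for summable inertial terms, and the second converges strongly for bounded inertial parameters. The same inequality shows that the limit yields a solution of (1)–(2) exactly when that system is solvable.
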